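\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\hG}{\hat{\bo\Gamma}}
\newcommand{\hg}{\hat{\bo\gamma}}
\newcommand{\hS}{\hat{\bo S}}
\newcommand{\bl}{\bo\lambda}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the asymptotic expansions of the deflation-based and
symmetric SOBI estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second order blind identification (SOBI) recovers latent uncorrelated stationary time
series from their linear mixtures by making several autocovariance matrices as diagonal
as possible. The unmixing matrix may be optimized row by row (deflation-based estimate)
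or as a whole (symmetric estimate). The main theorem of Miettinen, Illner, Nordhausen,
Oja, Taskinen and Theis states that both estimates are consistent and asymptotically
linear in the sample autocovariances. Its two parts were proved separately, in two
papers. We give one short and elementary proof of both. The symmetric estimate nearly
solves the deflation problem, so that the triangle inequality locates the two estimates
at once. A single exact identity then gives the rate and the expansion. The argument is
deterministic and improves the remainders from $o_p(1)$ to $O_p(T^{-1/2})$.

Keywords: Asymptotic linearity; Blind source separation; Joint diagonalization;
Perturbation; SOBI
\end{abstract}

\section{Introduction}

In blind source separation (BSS) the observations are modelled as
$\bo x=\bo\mu+\bo\Omega\bo z$, where neither the {\it mixing matrix} $\bo\Omega$ nor the
source vector $\bo z$ is known. One looks for an {\it unmixing matrix} $\bo\Gamma$ that
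returns the sources. For stationary time series, second moments suffice for this task.
The AMUSE method of \citet{Tong1990} uses the covariance matrix and one autocovariance
matrix, and the SOBI method of \citet{Belouchrani1997} uses several lags together. For a
survey, see \citet{Pan2022}.

The large-sample theory was developed one estimate at a time. \citet{Miettinen2012}
treated AMUSE, \citet{Miettinen2014} deflation-based SOBI, and \citet{Miettinen2016}
symmetric SOBI. Theorem~1 of the last paper, which we cite in its 2014 arXiv version,
collects the two SOBI results. Its first part is quoted from \citet{Miettinen2014}. For
the second part, estimating equations are derived with Lagrange multipliers, consistency
is deduced from uniform convergence of the criterion on the orthogonal group, and the
equations are linearized and solved. To complete that route one must also verify that the
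population maximizer is unique, and obtain a rate which makes the quadratic terms
negligible after multiplication by $\sqrt T$.

Later work has widened the scope of the symmetric result. \citet{Bachoc2020} proved a
version for random fields under a weaker identifiability condition, and
\citet{Virta2021} used an M-estimation argument to study sources with coinciding
autocovariances. In signal processing, the first order perturbation formula for an
orthogonal joint diagonalizer goes back to \citet{Cardoso1994}; see also
\citet{Afsari2008} and \citet{Kuleshov2015}.

In this paper we prove the whole of Theorem~1 of \citet{Miettinen2016} from the
definitions of the estimates, without using any of these results. Two observations make
the proof short. First, the symmetric estimate solves each deflation step up to an error
of the size of the noise, so it needs no consistency proof of its own. Second, the
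estimating equations of both methods say that a vector of cross-autocovariances is
orthogonal to a weight vector. After a multiple of the constraint is subtracted, each
equation has only one unknown of first order. There is then no system to solve, and the
weights need not be expanded.

The tools are familiar. Plane rotations underlie the algorithms of \citet{Clarkson1988}
and \citet{CardosoSouloumiac1996}. Convexity applied to the squared elements of an
orthogonal matrix is a standard device for contrast functions \citep{Comon1994}.
Inductive comparison of a greedy maximizer with a true component is used for tensors by
\citet{Mu2015,Mu2017}. Our last step imitates the usual perturbation calculation for an
eigenvector.

Section~\ref{model} describes the model, and Section~\ref{estimates} gives the estimates
and their estimating equations. The theorem is stated in Section~\ref{properties},
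discussed in Section~\ref{conclusion} and proved in the Appendix.

\section{Second order source separation model}\label{model}

Let $\bo x_1,\dots,\bo x_T$ be observed from the $p$-variate series
\[
\bo x_t=\bo\mu+\bo\Omega\bo z_t,\qquad t=0,\pm1,\pm2,\dots,
\]
with a nonsingular $p\times p$ matrix $\bo\Omega$ and with sources such that
\begin{itemize}
\item[(A1)] $E(\bo z_t)=\bo 0$ and $E(\bo z_t\bo z_t')=\bo\Lambda_0=\bo I_p$,
\item[(A2)] $E(\bo z_t\bo z_{t+k}')=\bo\Lambda_k=
{\rm diag}(\lambda_{k1},\dots,\lambda_{kp})$ for $k=1,2,\dots$.
\end{itemize}
We use the lags $1,\dots,K$ and collect the autocovariances of the $j$th source in the
vector $\bl_j=(\lambda_{1j},\dots,\lambda_{Kj})'$. Throughout, $\|\cdot\|$ is the
Euclidean or Frobenius norm and $\bo e_1,\dots,\bo e_p$ are the columns of $\bo I_p$.

\section{BSS estimates based on autocovariance matrices}\label{estimates}

\subsection{Joint diagonalization}

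Let $\hS_0$ be the sample covariance matrix, taken to be positive definite, and let
$\hS_1,\dots,\hS_K$ be the symmetrized sample autocovariance matrices. We handle all lags
together through the symmetric bilinear map
\[
\bo s(\bo u,\bo v)=(\bo u'\hS_1\bo v,\dots,\bo u'\hS_K\bo v)'.
\]
Both estimates $\hG=(\hg_1,\dots,\hg_p)'=(\hat\gamma_{ji})$ satisfy the constraint
\begin{equation}\label{constraint}
\hG\hS_0\hG'=\bo I_p.
\end{equation}
We write $\bo a_{ji}=\bo s(\hg_j,\hg_i)$ for the vector of the $(j,i)$ elements of the
$K$ matrices $\hG\hS_k\hG'$. The criteria below do not depend on the signs of the rows,
and we choose these so that $\hat\gamma_{jj}\ge0$.

For $i\ne j$, replacing $\hg_j$ and $\hg_i$ by $\hg_j\cos\theta+\hg_i\sin\theta$ and
$\hg_i\cos\theta-\hg_j\sin\theta$ preserves (\ref{constraint}). At $\theta=0$,
\begin{equation}\label{rotation}
\frac{d}{d\theta}\|\bo a_{jj}\|^2=4\bo a_{jj}'\bo a_{ji}
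\quad\text{and}\quad
\frac{d}{d\theta}\|\bo a_{ii}\|^2=-4\bo a_{ii}'\bo a_{ji}.
\end{equation}

\subsection{Deflation-based approach}

\begin{definition}\label{deflation}
A deflation-based SOBI estimate is a matrix $\hG$ satisfying (\ref{constraint}) in which
each $\hg_j$ maximizes $\|\bo s(\bo\gamma,\bo\gamma)\|^2$ subject to
$\bo\gamma'\hS_0\bo\gamma=1$ and $\bo\gamma'\hS_0\hg_r=0$ for $r<j$.
\end{definition}

The competitors of $\hg_j$ are the vectors $\sum_{r\ge j}c_r\hg_r$ with
$\sum_{r\ge j}c_r^2=1$. They include its rotations towards any later row, so
(\ref{rotation}) gives
\begin{equation}\label{eqdef}
\bo a_{jj}'\bo a_{ji}=0,\qquad j<i.
\end{equation}

\subsection{Symmetric approach}\label{symmetric}

\begin{definition}
A symmetric SOBI estimate is a matrix $\hG$ that maximizes $\sum_j\|\bo a_{jj}\|^2$
subject to (\ref{constraint}), with its rows ordered so that
$\|\bo a_{11}\|\ge\dots\ge\|\bo a_{pp}\|$.
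\end{definition}

Under (\ref{constraint}) we have $\hG'\hG=\hS_0^{-1}$, and so
$\sum_{i,j}\|\bo a_{ji}\|^2=\sum_{k=1}^K{\rm tr}\{(\hS_0^{-1}\hS_k)^2\}$ does not depend
on $\hG$. The symmetric estimate therefore minimizes $\sum_{i\ne j}\|\bo a_{ji}\|^2$.
Adding the two derivatives in (\ref{rotation}) gives
\begin{equation}\label{eqsym}
(\bo a_{jj}-\bo a_{ii})'\bo a_{ji}=0,\qquad j\ne i.
\end{equation}

\section{Asymptotic properties of the SOBI estimates}\label{properties}

The two remaining assumptions of \citet{Miettinen2016} read, in our notation,
\begin{itemize}
\item[(A3)] $\|\bl_1\|>\dots>\|\bl_p\|$,
\item[(A4)] $\bo\Omega=\bo I_p$ and $\sqrt T(\hS_k-\bo\Lambda_k)=O_p(1)$ for
$k=0,1,\dots,K$.
\end{itemize}
By (A4), $\hS_0$ is positive definite with probability tending to one, and the estimates
then exist. They need not be unique, and any measurable choice may be used. Sums over $k$
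run from $1$ to $K$.

\begin{theorem}[\citealp{Miettinen2014,Miettinen2016}]\label{main}
Let (A1)--(A4) hold. For both estimates $\hG\to_p\bo I_p$ and
\[
\sqrt T(\hat\gamma_{jj}-1)=-\tfrac12\sqrt T\big((\hS_0)_{jj}-1\big)+o_p(1),
\qquad j=1,\dots,p.
\]
The off-diagonal elements satisfy
\begin{itemize}
\item[(i)] for the deflation-based estimate,
\begin{align*}
\sqrt T\hat\gamma_{ji}&=-\sqrt T\hat\gamma_{ij}-\sqrt T(\hS_0)_{ij}+o_p(1), & i<j,\\
\sqrt T\hat\gamma_{ji}&=
\frac{\sqrt T\sum_k\lambda_{kj}\big[(\hS_k)_{ji}-\lambda_{kj}(\hS_0)_{ji}\big]}
{\sum_k\lambda_{kj}(\lambda_{kj}-\lambda_{ki})}+o_p(1), & i>j,
\end{align*}
\item[(ii)] for the symmetric estimate and $i\ne j$,
\[
\sqrt T\hat\gamma_{ji}=
\frac{\sqrt T\sum_k(\lambda_{kj}-\lambda_{ki})
\big[(\hS_k)_{ji}-\lambda_{kj}(\hS_0)_{ji}\big]}
{\sum_k(\lambda_{kj}-\lambda_{ki})^2}+o_p(1).
\]
\end{itemize}
\end{theorem}

The proof in the Appendix shows that every remainder is in fact $O_p(T^{-1/2})$.

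Three comments relate this statement to the original one. The arXiv version prints
$\hat\gamma_{jj}$ for $\hat\gamma_{jj}-1$ in the symmetric case, which is a misprint.
Next, the estimates must be understood as maximizers, as they are in the original proof.
The estimating equations alone cannot give consistency, since every permutation matrix
solves them when $\hS_k=\bo\Lambda_k$ for all $k$. Finally, the original proof fixes the
signs by making the row sums of $\hG\hS_0^{1/2}$ nonnegative. With our signs these sums
converge in probability to one, so the conventions agree with probability tending to one.

All the off-diagonal formulas are cases of a single one. For $i\ne j$ put
\begin{equation}\label{weights}
\bo w=\bl_{\min(i,j)}\ \ \text{(deflation-based)}
\qquad\text{or}\qquad
\bo w=\bl_j-\bl_i\ \ \text{(symmetric)}.
\end{equation}
We shall prove that $\hat\gamma_{ji}=L_{ji}+O_p(T^{-1})$, where
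\begin{equation}\label{L}
L_{ji}=\frac{\sum_k w_k\big[(\hS_k)_{ji}-\lambda_{kj}(\hS_0)_{ji}\big]}
{\bo w'(\bl_j-\bl_i)}.
\end{equation}
The denominator is not zero. It equals $\|\bl_j-\bl_i\|^2$ in the symmetric case. In the
deflation-based case it only changes sign when $i$ and $j$ are interchanged, and for
$j<i$,
\begin{equation}\label{gap}
2\bl_j'(\bl_j-\bl_i)=\|\bl_j-\bl_i\|^2+\|\bl_j\|^2-\|\bl_i\|^2>0.
\end{equation}
Slutsky's theorem now gives the limiting distributions, with one variance formula for
both estimates.

\begin{corollary}
Let (A1)--(A4) hold, and let the matrices $\sqrt T(\hS_k-\bo\Lambda_k)$, $k=0,\dots,K$,
have a joint centered normal limit. Then $\sqrt T\,{\rm vec}(\hG-\bo I_p)$ has a
centered, possibly singular, normal limit. For $i\ne j$ the variance of the limit of
$\sqrt T\hat\gamma_{ji}$ is
\[
\frac{\bo b'\bo V\bo b}{\{\bo w'(\bl_j-\bl_i)\}^2},
\qquad \bo b=(-\bo w'\bl_j,w_1,\dots,w_K)',
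\]
where $\bo V$ is the covariance matrix of the limit of
$\sqrt T\big((\hS_0)_{ji},\dots,(\hS_K)_{ji}\big)'$.
\end{corollary}

\section{Concluding remarks}\label{conclusion}

The time series enter the proof only through the size of $\hS_k-\bo\Lambda_k$. The same
expansions therefore hold for other symmetric matrices that estimate diagonal ones, and
for other rates of convergence, with a remainder that is quadratic in the estimation
error. The two SOBI estimates differ, to first order, only in the weight (\ref{weights}).
Assumption (A3) serves to fix the order of the sources. A remark after the proof shows
that, up to relabelling, it is enough for the vectors $\bl_j$ to be distinct. This is the
condition used for the symmetric estimate by \citet{Bachoc2020}.

\section*{Appendix}

\noindent{\bf Proof of Theorem~\ref{main}}
\medskip

\noindent Put $\bo E_k=\hS_k-\bo\Lambda_k$ and $\eps=\max_{0\le k\le K}\|\bo E_k\|$. We
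show that, for small enough $\eps$, either estimate satisfies $\hG=\bo I_p+O(\eps)$ and
\begin{equation}\label{goal}
\hat\gamma_{ji}=L_{ji}+O(\eps^2)\ \ (i\ne j),\qquad
\hG+\hG'-2\bo I_p=-\bo E_0+O(\eps^2).
\end{equation}
The threshold for $\eps$ and all implied constants depend only on
$\bo\Lambda_1,\dots,\bo\Lambda_K$. As $\eps=O_p(T^{-1/2})$, this proves every assertion
of the theorem.

By (\ref{constraint}), $\hG'\hG=\hS_0^{-1}=\bo I_p+O(\eps)$. Thus $\hG$ is bounded, and
$\hG\hG'=\bo I_p-\hG\bo E_0\hG'=\bo I_p+O(\eps)$. In particular, the squares
$\hat\gamma_{ji}^2$ sum to $1+O(\eps)$ along each row and each column. Also, for bounded
$\bo v$,
\begin{equation}\label{average}
\bo s(\bo v,\bo v)=\sum_i v_i^2\bl_i+O(\eps).
\end{equation}

\medskip
\noindent{\it Step 1. Both estimates nearly solve the deflation problem:} if
$\bo v=\sum_{r\ge j}c_r\hg_r$ and $\sum_{r\ge j}c_r^2=1+O(\eps)$, then
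\begin{equation}\label{greedy}
\|\bo s(\bo v,\bo v)\|\le\|\bo a_{jj}\|+O(\eps).
\end{equation}
For the deflation-based estimate, normalize $\bo v$ and apply
Definition~\ref{deflation}. The symmetric estimate minimizes the off-diagonal sum of
squares, which is $O(\eps^2)$ for the competitor $\hS_0^{-1/2}=\bo I_p+O(\eps)$. Hence
$\bo a_{rl}=O(\eps)$ for $r\ne l$, and
$\bo s(\bo v,\bo v)=\sum_{r\ge j}c_r^2\bo a_{rr}+O(\eps)$. The ordering of the rows gives
(\ref{greedy}).

\medskip
\noindent{\it Step 2. For every $j$, $\hat\gamma_{jj}^2=1+O(\eps)$.} Suppose that this
holds for all indices $r<j$, which is no restriction when $j=1$. The off-diagonal
elements in the first $j-1$ rows and columns are then $O(\sqrt\eps)$. Therefore
\[
\bo v=\sum_{r\ge j}\hat\gamma_{rj}\hg_r
=\hG'\hG\bo e_j-\sum_{r<j}\hat\gamma_{rj}\hg_r=\bo e_j+O(\sqrt\eps),
\]
and $v_j=\sum_{r\ge j}\hat\gamma_{rj}^2=1+O(\eps)$. So
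$\bo s(\bo v,\bo v)=\bl_j+O(\eps)$ by (\ref{average}). Using (\ref{greedy}), and then
(\ref{average}) for $\hg_j$ with the triangle inequality, we get
\begin{equation}\label{sandwich}
\|\bl_j\|\le\|\bo a_{jj}\|+O(\eps)\le\sum_{i\ge j}\hat\gamma_{ji}^2\|\bl_i\|+O(\eps).
\end{equation}
Since $\sum_{i\ge j}\hat\gamma_{ji}^2=1+O(\eps)$, this says that
$\sum_{i>j}(\|\bl_j\|-\|\bl_i\|)\hat\gamma_{ji}^2\le O(\eps)$. By (A3),
$\hat\gamma_{ji}^2=O(\eps)$ for $i>j$, and the claim follows for $j$.

With our choice of signs and (\ref{average}), we now have
\[
\hat\gamma_{jj}=1+O(\eps),\qquad \hat\gamma_{ji}=O(\sqrt\eps)\ \ (i\ne j),\qquad
\bo a_{jj}=\bl_j+O(\eps).
\]

\medskip
\noindent{\it Step 3. The rate and the expansion.} Fix $i\ne j$, and let $\hat{\bo w}$ be
the weight (\ref{weights}) with each $\bl_r$ replaced by $\bo a_{rr}$, so that
$\hat{\bo w}=\bo w+O(\eps)$. Equations (\ref{eqdef}) and (\ref{eqsym}) both read
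$\hat{\bo w}'\bo a_{ji}=0$. As $\hg_j'\hS_0\hg_i=0$, we obtain
$\sum_k\hat w_k\,\hg_j'(\hS_k-\lambda_{kj}\hS_0)\hg_i=0$, that is,
\begin{equation}\label{identity}
\sum_{r\ne j}\hat{\bo w}'(\bl_j-\bl_r)\,\hat\gamma_{jr}\hat\gamma_{ir}
=\sum_k\hat w_k\,\hg_j'(\bo E_k-\lambda_{kj}\bo E_0)\hg_i.
\end{equation}
The term $r=i$ is $\{\bo w'(\bl_j-\bl_i)+O(\eps)\}\hat\gamma_{ji}$, and its coefficient
is bounded away from zero for small $\eps$. Each other term on the left contains two
off-diagonal elements of $\hG$ and is thus $O(\eps)$. So is the right-hand side. Hence
$\hat\gamma_{ji}=O(\eps)$ for all $i\ne j$, and $\hG=\bo I_p+O(\eps)$.

Read (\ref{identity}) again with this bound. The terms with $r\ne i$ are now $O(\eps^2)$,
and the right-hand side is the numerator of (\ref{L}) plus $O(\eps^2)$. This is the first
formula in (\ref{goal}). The second follows on expanding
$\hG(\bo I_p+\bo E_0)\hG'=\bo I_p$ around $\hG=\bo I_p$. \qed

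\begin{remark}
Replace (A3) by the assumption that $\bl_1,\dots,\bl_p$ are distinct and have
nonincreasing norms. Then (\ref{goal}) still holds for both estimates, after a
data-dependent relabelling of sources of equal norm, with the signs chosen afterwards.
Step~1, Step~3 and (\ref{gap}) are unaffected. In Step~2, (\ref{average}) and the first
inequality in (\ref{sandwich}) give
\[
\sum_{i\ge j}\hat\gamma_{ji}^2\|\bl_i-\bo a_{jj}\|^2
=\sum_{i\ge j}\hat\gamma_{ji}^2\|\bl_i\|^2-\|\bo a_{jj}\|^2+O(\eps)\le O(\eps).
\]
Let $\bl_m$ be nearest to $\bo a_{jj}$ among $\bl_j,\dots,\bl_p$. The others are at
distance at least $\frac12\min_{r\ne l}\|\bl_r-\bl_l\|$ from $\bo a_{jj}$. Hence
$\hat\gamma_{jm}^2=1+O(\eps)$ and $\bo a_{jj}=\bl_m+O(\eps)$. For small $\eps$,
(\ref{sandwich}) forces $\|\bl_m\|=\|\bl_j\|$. Interchange the labels of the sources $j$
and $m$, and continue the induction.
\end{remark}

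\begin{thebibliography}{99}

\bibitem[Afsari(2008)]{Afsari2008}
Afsari, B. (2008). Sensitivity analysis for the problem of matrix joint diagonalization.
{\it SIAM J. Matrix Anal. Appl.} 30, 1148--1171.

\bibitem[Bachoc et~al.(2020)]{Bachoc2020}
Bachoc, F., Genton, M.~G., Nordhausen, K., Ruiz-Gazen, A. and Virta, J. (2020). Spatial
blind source separation. {\it Biometrika} 107, 627--646. arXiv:1812.09187.

\bibitem[Belouchrani et~al.(1997)]{Belouchrani1997}
Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source
separation technique using second-order statistics. {\it IEEE Trans. Signal Process.} 45,
434--444.

\bibitem[Cardoso(1994)]{Cardoso1994}
Cardoso, J.-F. (1994). Perturbation of joint diagonalizers. Technical report,
T\'el\'ecom Paris.

\bibitem[Cardoso and Souloumiac(1996)]{CardosoSouloumiac1996}
Cardoso, J.-F. and Souloumiac, A. (1996). Jacobi angles for simultaneous diagonalization.
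{\it SIAM J. Matrix Anal. Appl.} 17, 161--164.

\bibitem[Clarkson(1988)]{Clarkson1988}
Clarkson, D.~B. (1988). A least squares version of algorithm AS 211: the F-G
diagonalization algorithm. {\it Appl. Statist.} 37, 317--321.

\bibitem[Comon(1994)]{Comon1994}
Comon, P. (1994). Independent component analysis, a new concept? {\it Signal Process.}
36, 287--314.

\bibitem[Kuleshov et~al.(2015)]{Kuleshov2015}
Kuleshov, V., Chaganty, A. and Liang, P. (2015). Simultaneous diagonalization: the
asymmetric, low-rank, and noisy settings. arXiv:1501.06318.

\bibitem[Miettinen et~al.(2012)]{Miettinen2012}
Miettinen, J., Nordhausen, K., Oja, H. and Taskinen, S. (2012). Statistical properties of
a blind source separation estimator for stationary time series. {\it Statist. Probab.
Lett.} 82, 1865--1873.

\bibitem[Miettinen et~al.(2014)]{Miettinen2014}
Miettinen, J., Nordhausen, K., Oja, H. and Taskinen, S. (2014). Deflation-based
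separation of uncorrelated stationary time series. {\it J. Multivariate Anal.} 123,
214--227.

\bibitem[Miettinen et~al.(2016)]{Miettinen2016}
Miettinen, J., Illner, K., Nordhausen, K., Oja, H., Taskinen, S. and Theis, F.~J. (2016).
Separation of uncorrelated stationary time series using autocovariance matrices.
{\it J. Time Series Anal.} 37, 337--354. arXiv:1405.3388 (2014).

\bibitem[Mu et~al.(2015)]{Mu2015}
Mu, C., Hsu, D. and Goldfarb, D. (2015). Successive rank-one approximations for nearly
orthogonally decomposable symmetric tensors. {\it SIAM J. Matrix Anal. Appl.} 36,
1638--1659. arXiv:1705.10404.

\bibitem[Mu et~al.(2017)]{Mu2017}
Mu, C., Hsu, D. and Goldfarb, D. (2017). Greedy approaches to symmetric orthogonal tensor
decomposition. arXiv:1706.01169.

\bibitem[Pan et~al.(2022)]{Pan2022}
Pan, Y., Matilainen, M., Taskinen, S. and Nordhausen, K. (2022). A review of second-order
blind identification methods. {\it WIREs Comput. Stat.} 14, e1550.

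\bibitem[Tong et~al.(1990)]{Tong1990}
Tong, L., Soon, V.~C., Huang, Y.~F. and Liu, R. (1990). AMUSE: a new blind identification
algorithm. In {\it Proc. IEEE Int. Symp. Circuits and Systems}, 1784--1787.

\bibitem[Virta and Nordhausen(2021)]{Virta2021}
Virta, J. and Nordhausen, K. (2021). Determining the signal dimension in second order
source separation. {\it Statist. Sinica} 31, 135--156. arXiv:1808.10669.

\end{thebibliography}
\end{document}
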